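# Short Proofs of the Coding Bounds for Structure Sensitive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the letters of a finite alphabet carry an ultrametric distance, both entropy and code length can be made sensitive to that distance. Sattath proved that this entropy is a lower bound on this code length, for every binary code tree. His proof rests on a long computation that compares an arbitrary split of the alphabet with its natural clusters. Here the computation is replaced by one use of the inequality between the arithmetic and geometric means. The argument follows the ball around a single letter, so the split and the clusters never have to be compared. A second short argument proves Sattath's coding theorem for normalized partition structures, with an overhead of at most one bit per block of IID letters. His empirical one-bit upper bound for the ultrametric code length is a different statement, and it is not proved here.

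# Introduction

In traditional information theory, no code has an expected length below the entropy. Does this survive when some letters are nearer to each other than others, and a bit is weighted by the distance that it resolves? Sattath (1) showed that it does. For an ultrametric distance he defined an entropy $H_U$ and a code length $\mu$, and proved that

$$H_U\le \mu(C)\qquad\text{for every binary code tree } C.$$

This is S-1.4.3, where the prefix S marks the numbering of (1). Its core is S-1.3.10, an inequality for a single binary split. That inequality is proved in (1) by an induction on the alphabet, which intersects the split with the natural clusters and passes through nineteen numbered formulas to a derivative computation in two variables. We know of no later proof.

Part 1 proves both statements in full. It writes $H_U$ as an integral over balls, bounds the probability of one ball in one line, and integrates the bound. No result of (1) is used.

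Part 2 treats the other coding theorem of (1), in which the structure is a measure on partitions and code length is defined differently. Both directions of that theorem follow from one comparison with the redundancy of a traditional code. The last section discusses earlier work and what remains unproved.

| Part | Structure | Statements of (1) proved | Tools |
|---|---|---|---|
| 1 | ultrametric distance | S-1.3.10, S-1.4.3 | arithmetic and geometric means |
| 2 | normalized measure on partitions | S-2.7.2, S-2.7.4 | telescoping, Shannon's code |

# Part 1 – Coding on a hierarchical structure

## Section 1.1 Definitions and notation

Throughout, $A$ is a finite alphabet with a probability $P$. Logarithms are to base 2, and $h(x)=-x\log x-(1-x)\log(1-x)$, so $0\le h\le1$. We take all letters to have positive probability, so that conditioning is always defined. The Appendix removes this assumption. A subset of $A$, viewed as an alphabet, carries the conditional probability and the restricted distance. The definitions in this section are those of (1).

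**Definition 1.1.1** (distances). A *dissimilarity* is a symmetric function $D:A\times A\to[0,\infty)$ with $D(a,a)=0$. It is *ultrametric* if $D(a,b)\le\max(D(a,c),D(c,b))$ for all $a,b,c$. For disjoint non-empty sets,

$$D(A_0,A_1)=\sum_{a\in A_0}\sum_{b\in A_1}P(a|A_0)\,P(b|A_1)\,D(a,b).$$

**Definition 1.1.2** (ultrametric entropy, S-1.3.2). Let $D$ be ultrametric, with largest value $d$. If $d=0$, set $H_U(A)=0$. Otherwise $D(a,b)<d$ is an equivalence relation. Its classes $K_1,\dots,K_k$ form the *natural partition*, and recursively

$$H_U(A)=\sum_i P(K_i)\left[d\log\frac1{P(K_i)}+H_U(K_i)\right].$$

**Definition 1.1.3** (code length, S-1.4.2). A *binary code tree* $C$ on $A$ is a rooted tree whose leaves are the letters and whose internal nodes have two children each. For a single leaf, $\mu(C)=\lambda(C)=0$. Otherwise let $C_0,C_1$ be the two subtrees at the root, with alphabets $A_0,A_1$, and set

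$$\mu(C)=D(A_0,A_1)+\sum_{j=0,1}P(A_j)\,\mu(C_j),$$

$$\lambda(C)=h(P(A_0))\,D(A_0,A_1)+\sum_{j=0,1}P(A_j)\,\lambda(C_j).$$

## Section 1.2 Entropy as an integral over balls

For any dissimilarity let $B_t(a)=\{b: D(a,b)\le t\}$, and define

$$G(A)=\sum_{a\in A}P(a)\int_0^\infty\log\frac1{P(B_t(a))}\,dt .$$

**Lemma 1.2.1.** If $D$ is ultrametric then $G=H_U$.

**Proof.** The integrand vanishes for $t\ge d$, so $G(A)=0$ when $d=0$. Let $d>0$. For $a\in K_i$ and $t<d$ the ball $B_t(a)$ lies in $K_i$, hence

$$\log\frac1{P(B_t(a))}=\log\frac1{P(K_i)}+\log\frac1{P(B_t(a)|K_i)} .$$

The last term also vanishes for $t\ge d$. Integrating over $0\le t<d$ and averaging over $a$ shows that $G$ obeys the recursion in 1.1.2. ∎

This is the only place where ultrametricity is needed.

## Section 1.3 Ultrametric coding

**Lemma 1.3.1** (one set and one split). Let $\{A_0,A_1\}$ be a partition of $A$, and let $B\subseteq A$ meet $A_0$. Then

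$$\log\frac1{P(B)}\le\log\frac1{P(B|A_0)}+P(A\setminus B\,|A_1)\,\log\frac1{P(A_0)} .$$

**Proof.** Put $\alpha=P(A_0)$, $p=P(B|A_0)$ and $r=P(A\setminus B\,|A_1)$. Using first $p\le1$ and then the weighted inequality of arithmetic and geometric means,

$$P(B)=\alpha p+(1-\alpha)(1-r)\ \ge\ p\,\big[r\alpha+(1-r)\big]\ \ge\ p\,\alpha^{r}.$$

Take logarithms. ∎

**Theorem 1.3.2** (the coding bound). For any dissimilarity $D$:

1. Every partition $\{A_0,A_1\}$ of $A$ satisfies
$$G(A)\le h(P(A_0))\,D(A_0,A_1)+\sum_{j=0,1}P(A_j)\,G(A_j).$$
2. Every binary code tree $C$ on $A$ satisfies $G(A)\le\lambda(C)\le\mu(C)$.

For ultrametric $D$ we have $G=H_U$, so item 1 is S-1.3.10 and item 2 gives S-1.4.3.

**Proof.** Fix $a\in A_0$. The mean of a non-negative variable is the integral of its tail, so

$$\int_0^\infty P(A\setminus B_t(a)\,|A_1)\,dt=\sum_{b\in A_1}P(b|A_1)\,D(a,b).$$

Apply Lemma 1.3.1 to $B=B_t(a)$, integrate over $t$, and sum over $a\in A_0$ with weights $P(a)$:

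$$\sum_{a\in A_0}P(a)\int_0^\infty\log\frac{1}{P(B_t(a))}\,dt\ \le\ P(A_0)\,G(A_0)+D(A_0,A_1)\,P(A_0)\log\frac1{P(A_0)} .$$

Adding the same inequality with $A_0$ and $A_1$ exchanged gives item 1.

For a single leaf, $G=\lambda=\mu=0$. Item 1 and the recursion for $\lambda$ therefore give $G\le\lambda$ by induction on the tree. Finally $\lambda\le\mu$ because $h\le1$. ∎

# Part 2 – Coding on a partition structure

## Section 2.1 Definitions and notation

Let $X$ be a letter drawn from $P$. For a partition $s$ of $A$, let $s(X)$ be the component that contains $X$.

**Definition 2.1.1** (structure and its entropy, S-2.1.1 and S-2.2.2). A *normalized partition structure* $\hat S$ assigns non-negative weights with sum 1 to the partitions of $A$. Its entropy is

$$H_S=\sum_s\hat S(s)\,H(s(X)).$$

On $A^m$, with the probability $P^m$, the structure $\hat S^m$ gives the product partition $s_1\times\dots\times s_m$ the weight $\prod_i\hat S(s_i)$.

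**Definition 2.1.2** (code length, S-2.5.5 and S-2.7.1). Let $v$ be an internal node of a binary code tree $C$, and let $A_v$ be the set of letters below it. Given $X\in A_v$, let $T_v\in\{0,1\}$ be the branch that $X$ takes at $v$. Put

$$h_v=H(T_v\mid X\in A_v),\qquad d_v=\frac1{h_v}\sum_s\hat S(s)\,I\big(s(X);T_v\mid X\in A_v\big).$$

The number $d_v$ is the *concordance distance* between the two branches. In (1) the mutual information is written out as a combination of three entropies. The structure-sensitive and the traditional expected code lengths are

$$\mathrm{ESSCL}(C)=\sum_vP(A_v)\,d_v,\qquad L(C)=\sum_vP(A_v),$$

with both sums over the internal nodes.

## Section 2.2 The coding theorem

**Theorem 2.2.1** (structure never increases redundancy). For every normalized $\hat S$ and every binary code tree $C$,

$$0\ \le\ \mathrm{ESSCL}(C)-H_S\ \le\ L(C)-H(X).$$

The first inequality is S-2.7.2.

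**Proof.** Let $v_0,v_1$ be the children of $v$, and write $F(v)=P(A_v)\,H(s(X)\mid X\in A_v)$. By the definition of mutual information,

$$P(A_v)\,I\big(s(X);T_v\mid X\in A_v\big)=F(v)-F(v_0)-F(v_1).$$

Since $F$ vanishes at the leaves, the sum over internal nodes telescopes to $H(s(X))$. Averaging over $s$ gives $H_S=\sum_vP(A_v)h_vd_v$. Taking $s$ to be the partition into singletons gives $H(X)=\sum_vP(A_v)h_v$. Hence

$$\mathrm{ESSCL}(C)-H_S=\sum_vP(A_v)(1-h_v)\,d_v,\qquad L(C)-H(X)=\sum_vP(A_v)(1-h_v).$$

Now $h_v\le1$. Also $0\le d_v\le1$, because each mutual information lies between $0$ and $h_v$. ∎

**Theorem 2.2.2** (block coding). For every $m\ge1$ there is a binary code tree $C$ on $A^m$, depending only on $P$ and $m$, such that for every normalized $\hat S$ on $A$,

$$m\,H_S\ \le\ \mathrm{ESSCL}(C)\ \le\ m\,H_S+1,$$

where ESSCL is computed from $P^m$ and $\hat S^m$. For $m>1/\varepsilon$ the upper bound is at most $m(H_S+\varepsilon)$, which is S-2.7.4.

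**Proof.** Every finite source has a binary prefix code whose expected length exceeds its entropy by at most 1 (2, Chapter 5). Take such a code for $P^m$. Contracting the nodes that have one child gives a binary code tree and lengthens no codeword.

The structure $\hat S^m$ is normalized. By independence the partition $s_1\times\dots\times s_m$ has entropy $\sum_iH(s_i(X))$, so the entropy of $\hat S^m$ is $mH_S$. Apply Theorem 2.2.1 to $A^m$. ∎

## Section 2.3 Discussion

The following ingredients have precedents.

1. Lemma 1.2.1 restates, letter by letter, Sattath's expression of $H_U$ as a weighted sum over the levels of the tree (S-1.3.9). The same entropy appears in ecology as the phylogenetic entropy of Allen, Kon and Bar-Yam (3). Integrals over radii involving the logarithm of the measure of a ball are standard in the theory of majorizing measures, which Chu and Raginsky (4) relate to variable-length codes.

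2. The nearest relative of Lemma 1.3.1 that we know is Audenaert's bound on the skew divergence (5, Theorem 9). For probability vectors $p,q$ it says that the relative entropy of $p$ with respect to $\alpha p+(1-\alpha)q$ is at most $\log(1/\alpha)$ times their total variation distance. Averaging Lemma 1.3.1 over the components of a partition gives the weaker form with $1-\sum_ip_iq_i$ in place of total variation. The lemma itself concerns one arbitrary set. That is why it applies directly to balls, even when they overlap.

3. A footnote in (1) remarks that S-1.3.10 can also be obtained from the grouping theorem S-2.5.7, but gives no derivation. That route still needs the concordance distance to be bounded by the mean distance. Audenaert's inequality would supply this bound. The proof in Part 1 needs neither the concordance distance nor a divergence inequality.

4. The telescoping in Theorem 2.2.1 is the leaf-average node-sum interchange of Rueppel and Massey (6), and the lower bound there is essentially Sattath's argument. The step added here is the upper comparison with $L(C)-H(X)$. It replaces the argument for S-2.7.4 in (1), which treats typical sequences as exactly equiprobable and leaves out the atypical ones.

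One statement about coding in (1) is not covered. On the basis of experiments, S-1.4.4 asserts that for an ultrametric of diameter 1 a certain algorithm finds a tree with $\mu(C)\le H_U+1$. No proof is claimed there, and none is claimed here. Theorem 2.2.2 does not settle it, since it bounds ESSCL and not $\mu$.

# Appendix

**Letters of probability zero.** Omit every term whose weight is zero. The only quantities still undefined are $D(A_0,A_1)$ and $d_v$ at a node where one branch has probability zero. Give the first any non-negative value and the second any value in $[0,1]$.

In Part 1, Lemma 1.2.1 is unchanged. If one side of a split has probability zero, item 1 of Theorem 1.3.2 is an equality: the factor $h$ vanishes, and $G(A)$ equals $G$ of the other side. The induction is therefore unchanged too.

In Part 2, such a node has $h_v=0$ and all its mutual informations are zero, so the identities in Theorem 2.2.1 still hold. The traditional bound $\min_CL(C)\le H(X)+1$ extends to all $P$ by continuity, since there are finitely many binary code trees on a given alphabet. Thus Theorem 2.2.2 holds as well.
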